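# On the modes of random sums with log-concave summands

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S$ be the sum of a random number $N$ of independent copies of a positive log-concave random variable with mean $\mu$. The distribution of $S$ may have any number of local maxima. It is shown that if $N$ is a sum of independent Bernoulli, Poisson and geometric variables, the geometric ones having means at most $\gamma$, then every nonzero mode of $S$ lies within $(18+7\gamma)\mu$ of $ES$, however large $EN$ may be. This carries Darroch's rule over to random sums, and the order of the bound is best possible. The proof rests on an analogue of Wald's identity for modes, valid for arbitrary $N$. For integer summands, a sufficient condition for the log-concavity of $S$ is also given; it is necessary as well for a class of counts containing the Poisson and the negative binomial. The results apply to the Poisson and negative binomial distributions of order $k$.

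## 1. Introduction and summary

The modes of compound distributions have mostly been studied one family at a time. See Barton (1957) for the Neyman type A distribution, Georghiou, Philippou and Saghafi (2013) and Mane (2023) for the Poisson distribution of order $k$, and Georghiou, Philippou and Psillakis (2017) for the negative binomial distribution of order $k$, type I. In this paper one rule is proved for all of them.

A probability mass function (pmf) $Q$ is *log-concave* if its support is an interval of integers and $Q(x)^2\ge Q(x-1)Q(x+1)$ for all $x$. Let $X,X_1,X_2,\dots$ be independent, with a common log-concave pmf $Q$ on $\{1,2,\dots\}$. Let $N$ be an independent count with $P_n=P(N=n)$ and $P_0<1$, and put

$$S=X_1+\dots+X_N,\qquad f(s)=P(S=s)=\sum_{i\ge0}P_iQ_i(s), \tag{1.1}$$

where $Q_i$ is the $i$-fold convolution of $Q$. Write $\mu=EX$, $\sigma^2=\operatorname{Var}X$ and $\mu^*=EX^2/\mu$. One has $\mu\le\mu^*\le2\mu$ [see Lemma 2.1]. A *positive mode* is a point at which $f$ attains its maximum over $s\ge1$. Every mode of $S$ is either $0$ or a positive mode.

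The distribution $NB_{k,I}(r,p)$ of the waiting time for the $r$th non-overlapping run of $k$ successes is that of $kr+S$. Here $Q(j)=qp^{j-1}/(1-p^k)$ for $1\le j\le k$, with $q=1-p$, and $N$ is a sum of $r$ geometric variables of mean $\gamma=p^{-k}-1$. In these terms, Theorem 2.1 of Georghiou, Philippou and Psillakis (2017) says that every mode $m$ of $S$ satisfies

$$m\le(r-1)\eta,\qquad \eta=\gamma\mu=\frac{1-p^k(1+kq)}{qp^k}. \tag{1.2}$$

They also give a lower bound for $p\le(r-1)/r$, and the exact modes for $p=1/2$. Since $\lfloor(r-1)\gamma\rfloor$ is a mode of $N$, (1.2) resembles Wald's identity $ES=\mu EN$, with modes in place of means. This raises the question whether a count whose mode is close to its mean passes that property on to $S$.

For a sum of independent Bernoulli variables, Darroch (1964) proved that every mode is within $1$ of the mean. The usual tools give nothing comparable for $S$. The bound $|m-ES|\le\sqrt{3\operatorname{Var}S}$ of Johnson and Rogers (1951) is for unimodal densities, and it grows with $EN$. Limit theorems such as that of Hall (1980) concern a fixed law of the summands. If $\sigma/\mu$ is small enough, however, $f$ consists of many separate peaks even when $EN$ is large.

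We show in Section 2 that every positive mode satisfies

$$|m-ES|\le(18+7\gamma)\,\mu \tag{1.3}$$

whenever $N$ is a sum of independent Bernoulli, Poisson and geometric variables, the geometric ones having means at most $\gamma$ [see Theorem 2.2]. Apart from log-concavity, nothing is assumed about $X$. The bound is deduced from a form of Wald's identity for modes which holds for every $N$ [see Theorem 2.1]. Both theorems remain true when $X$ has a log-concave density on $(0,\infty)$ [see Remark 2.2].

We also ask when $S$ is itself log-concave. For Poisson $N$ with mean $\lambda$ and $Q(1)>0$, Johnson, Kontoyiannis and Madiman (2008) conjectured that $\lambda Q(1)^2\ge2Q(2)$ suffices, and Yu (2009) proved this using a theorem of Hansen (1988). Xia and Lv (2024) discuss geometric, negative binomial and binomial counts. Badía, Sangüesa and Federgruen (2021) treat the weaker property of a log-concave distribution function. Theorem 2.3 gives a condition on the ratios $P_n/P_{n-1}$ which is not tied to any parametric family.

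In the sequel, geometric variables take the values $0,1,2,\dots$. To *tilt* a pmf $g$ by $z>0$ is to replace it by the pmf proportional to $z^xg(x)$. We use freely that convolution and tilting preserve log-concavity, and that for $Y$ with a log-concave pmf $g$, both $P(Y\ge x)/g(x)$ and $E(Y-x\mid Y\ge x)$ are nonincreasing on the support [see Keilson and Gerber (1971) for background].

## 2. Main results

This section contains three theorems and their proofs. Throughout, $S$ is the random sum (1.1), with $Q$ log-concave.

**Theorem 2.1:** *For any distribution of $N$, every positive mode $m$ of $S$ satisfies*

$$\frac{\mu}{E\big((N+c)^{-1}\mid S=m\big)}-(c+2)\mu^*\ \le\ m\ \le\ \mu\,E(N\mid S=m)+9\mu,\qquad c\ge0.\quad\square$$

For $c=0$ this says that, up to an absolute constant, $m/\mu$ lies between the harmonic and the arithmetic mean of $N$ given $S=m$.

**Theorem 2.2:** *Let $N$ be a finite sum of independent Bernoulli, Poisson and geometric variables with arbitrary parameters. Let $\gamma$ be the largest mean of a geometric term, with $\gamma=0$ if there is none. Then every positive mode $m$ of $S$ satisfies*

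$$ES-7\gamma\mu-9\mu^*\ \le\ m\ \le\ ES+11\mu.$$

*In particular, (1.3) holds.* □

Table 1 lists some cases. For the Poisson distribution of order $k$, the lower bound of Georghiou, Philippou and Saghafi (2013) allows a gap of about $k(k+1)/2$, whereas the first row is linear in $k$. The second row holds for every $p$; for $p\le(r-1)/r$ the bound of Georghiou, Philippou and Psillakis (2017) may be sharper.

**Table 1:** Upper bounds for $ES-m$, where $m$ is a positive mode.

| Distribution of $S$ | $N$ | $X$ | Bound |
|---|---|---|---|
| Poisson of order $k$ | Poisson | uniform on $1,\dots,k$ | $6k+3$ |
| $NB_{k,I}(r,p)$ less $kr$ | negative binomial | truncated geometric | $7\eta+6k+3$ |
| Neyman type A | Poisson | Poisson$(\phi)$ conditioned to be positive | $9(1+\phi)$ |
| Poisson–gamma | Poisson | gamma, shape $\alpha\ge1$, scale $\beta$ | $9(\alpha+1)\beta$ |
| Individual risk model | Bernoulli sum | any log-concave | $9\mu^*$ |

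**Theorem 2.3:** *Suppose that $Q(1)>0$ and $P_n>0$ for all $n\ge0$. If*

$$n(n+1)\left(\frac{P_n}{P_{n-1}}-\frac{P_{n+1}}{P_n}\right)\ \ge\ \frac{2Q(2)}{Q(1)^2}\qquad\text{for all } n\ge1, \tag{2.1}$$

*then $S$ is log-concave.* □

The case $n=1$ of (2.1) is equivalent to $f(1)^2\ge f(0)f(2)$, so the constant on the right cannot be lowered. Moreover, with $g_n=nP_n/P_{n-1}$, the left side of (2.1) has increments $-(n+1)(g_{n+2}-2g_{n+1}+g_n)$. Hence we get

**Corollary 2.1:** *Suppose that $Q(1)>0$, all $P_n>0$, and $nP_n/P_{n-1}$ is concave in $n$. Then $S$ is log-concave if and only if $f(1)^2\ge f(0)f(2)$.* □

This covers the Conway–Maxwell–Poisson counts $P_n\propto\lambda^n/(n!)^\nu$, $0<\nu\le1$, and the hyper-Poisson counts $P_n/P_{n-1}=\lambda/(n+c)$, $c\ge0$. It also covers Poisson and negative binomial counts, for which no novelty is claimed. When $S$ is log-concave, the bound (1.2) is accurate to within $k$:

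**Corollary 2.2:** *For $k\ge2$, $NB_{k,I}(r,p)$ is log-concave if and only if $p\le(r-1)/(r+1)$. Its modes then lie between $kr+(r-1)\eta-k$ and $kr+(r-1)\eta$.* □

The proof of Theorem 2.1 needs five lemmas. Their purpose is to obtain inequalities that are linear in $Q_i$ and involve shifts that do not depend on $i$, since such inequalities survive mixing over $i$.

Let $Y$ have a log-concave pmf $g$ on the nonnegative integers. Its Stein kernel [see Cacoullos and Papathanasiou (1989)] is $\tau(x)=g(x)^{-1}\sum_{y\le x}(EY-y)g(y)$, for $x$ in the support. Summation by parts gives

$$E[(Y-EY)\varphi(Y)]=E[\tau(Y)(\varphi(Y+1)-\varphi(Y))] \tag{2.2}$$

for every $\varphi$ of polynomial growth.

**Lemma 2.1:** If $a$ is the least value of $Y$, the increments of $\tau$ are at most $EY-a$. Furthermore,

$$\sigma^2\le\mu^2,\qquad -\mu\sigma^2\le E(X-\mu)^3\le2\mu\sigma^2. \tag{2.3}$$

**Proof of Lemma 2.1:** The function $\ell(x)=1-g(x-1)/g(x)$ is nonincreasing on the support. Let $x>a$ be in the support. Summing $\ell(y)g(y)=g(y)-g(y-1)$ over support points $y<x$, and then over those with $y\ge x$, we get

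$$\ell(x)P(Y<x)\le g(x-1),\qquad -\ell(x)P(Y\ge x)\le g(x-1). \tag{2.4}$$

The definition of $\tau$ gives

$$\tau(x)-\tau(x-1)=EY-x-\ell(x)\tau(x-1),$$

$$g(x-1)\tau(x-1)=P(Y\ge x)\,[E(Y\mid Y\ge x)-EY].$$

By (2.4), the increment is therefore at most $E(Y-x\mid Y\ge x)\le EY-a$.

Now take $Y=X$, so that $a\ge1$. Since $\tau(a)=\mu-a$, we have $\tau(x)\le(\mu-1)x$, and (2.2) gives $\sigma^2=E\tau(X)\le\mu^2$. Since $\tau(x)-(\mu-1)x$ is nonincreasing, (2.2) also gives

$$E(X-\mu)^3=\sigma^2+2\operatorname{Cov}(\tau(X),X)\le(2\mu-1)\sigma^2.$$

The remaining inequality follows from $X-\mu\ge-\mu$. □

**Lemma 2.2:** Let $W=Y_1+\dots+Y_n$, where the $Y_j$ are independent, nonnegative and log-concave, and their Stein kernels have increments at most $c$. If $P(W=t)=P(W=t+1)>0$, then $EW\le t+1+c$.

**Proof of Lemma 2.2:** Fix $Y=Y_j$, with pmf $g$, and put $h(x)=P(W-Y=t-x)/P(W=t)$. The laws of $Y$ given $W=t$ and given $W=t+1$ are

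$$g_0(x)=g(x)h(x),\qquad g_1(x)=g(x)h(x-1).$$

Denote their distribution functions by $G_0,G_1$ and their expectations by $E_0,E_1$. Since $h$ is log-concave, $g_1$ dominates $g_0$ in likelihood ratio. The same argument applies to $W-Y$. This gives the monotonicity property of Efron (1965),

$$G_0(x-1)\le G_1(x)\le G_0(x). \tag{2.5}$$

Take $\varphi(x)=h(x-1)$ in (2.2). As $\tau(x)-cx$ is nonincreasing, (2.5) yields

$$EY-E_1Y=E_1\tau(Y)-E_0\tau(Y)\le c\,(E_1Y-E_0Y).$$

Summing over $j$ gives $EW-(t+1)\le c$. □

The height of a log-concave pmf is determined by its variance up to a constant factor [see Bobkov, Marsiglietti and Melbourne (2022)]. Part (b) below compares the heights of successive convolution powers up to a factor $1+O(1/n)$, which is the precision needed here.

**Lemma 2.3:** Suppose that $Q_n(t)=Q_n(t+1)>0$. Then

(a) $t\ge(n-1)\mu$;

(b) $Q_{n-1}(s)\le(1+6/n)\,Q_n(t)$ for all $s$, if $n\ge2$;

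(c) $t+1\le(n+6)\mu$.

**Proof of Lemma 2.3:** Part (a) is Lemma 2.2 with $c=\mu-1$.

For (b), let first $n=2$. Let $M=Q(y)$ be the maximum of $Q$, and let $I=[u,v]$ be the set where $Q\ge M/2$. Then

$$P(X>v)\le Q(v+1)P(X\ge y)/M\le P(X\ge y)/2,$$

and likewise $P(X<u)\le P(X\le y)/2$. Hence $P(X\in I)\ge(1-M)/2$. For $x\in I$ we have $Q(u+v-x)\ge M/2$, and for one such $x$ it equals $M$. Therefore

$$Q_2(u+v)\ge\tfrac12MP(X\in I)+\tfrac14M^2\ge\tfrac14M.$$

Since $Q_2(t)$ is the maximum of $Q_2$, this is (b).

Let now $n\ge3$. Use the notation of the two preceding proofs, with $g=Q$ and $h(x)=Q_{n-1}(t-x)/Q_n(t)$. By symmetry, $E_0X=t/n$ and $E_1X=(t+1)/n$. Put $J(x)=G_1(x)-G_0(x-1)$. By (2.5) and $\sum_x(G_0(x)-G_1(x))=1/n$,

$$0\le J\le\min(g_0,g_1),\qquad \sum_xJ(x)=1-\frac1n. \tag{2.6}$$

We claim that also $J\le Q$. Put $\kappa=J/Q$ on the support of $Q$, and let $x>a$ be in the support. From $J(x)-J(x-1)=\ell(x)g_1(x)$ we obtain

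$$Q(x-1)\,[\kappa(x)-\kappa(x-1)]=\ell(x)\,[g_1(x)-J(x)].$$

As $g_1-J\ge0$, the two inequalities (2.4) give

$$\kappa(x)P(X\le x)-\kappa(x-1)P(X<x)\le g_1(x),$$

$$\kappa(x-1)P(X\ge x)-\kappa(x)P(X>x)\le g_1(x).$$

Also $\kappa(a)Q(a)=g_1(a)$. Fix $y$ in the support, and sum the first inequality over $a<x\le y$ and the second over $x>y$. The sums telescope and give $\kappa(y)\le1$, as claimed.

Let $H=h(x_0)$ be the maximum of $h$. Then $(x-x_0)(g_1(x)-g_0(x))\ge0$ for every $x$. If $J(x)>0$, the concavity of $\log h$ gives

$$\log\frac H{h(x)}\le(x-x_0)\log\frac{g_1(x)}{g_0(x)}.$$

Using (2.6) and the inequality $\min(u,v)\,|\log(u/v)|\le|u-v|$, we find

$$\sum_{x:\,J(x)>0}J(x)\log\frac H{h(x)}\le\sum_x(x-x_0)(g_1(x)-g_0(x))=\frac1n.$$

Apply Jensen's inequality with the weights $nJ(x)/(n-1)$. Since $\sum Jh\le\sum Qh=1$, it follows that

$$H\le\frac n{n-1}\,e^{1/(n-1)}\le\frac n{n-2}\le1+\frac6n,$$

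which is (b).

For $n\ge2$, part (c) follows from (b), because $(t+1)/n=\sum_xxQ(x)h(x-1)\le(1+6/n)\mu$. For $n=1$, $Q$ is nondecreasing on $[1,t+1]$, so that $\mu\ge(t+1)/2$. □

Let $R$ be the radius of convergence of $L(z)=Ez^X$. For $0<z<R$, let $\mu_z$ be the mean of $Q$ tilted by $z$.

**Lemma 2.4:** For $0<z<R$,

$$\mu_z\ge\mu-\frac{\sigma^2}T(z^{-T}-1)\qquad\text{if }T\ge\mu^*, \tag{2.7}$$

$$\frac\mu{\mu_z}\ge1-\frac{\sigma^2}{\mu T}(z^T-1)\qquad\text{if }T\ge3\mu. \tag{2.8}$$

**Proof of Lemma 2.4:** We may assume $\sigma>0$. Write $z=e^\theta$, and let $\mu(\theta)$ and $v(\theta)$ be the tilted mean and variance. Then $\mu'(\theta)=v(\theta)$, and $v'(\theta)$ is the third central moment. By (2.3), applied to the tilted law,

$$v(\theta)\le\mu(\theta)^2,\qquad -\mu(\theta)\le(\log v)'(\theta)\le2\mu(\theta).$$

The right side of (2.7) is less than $\mu+\sigma^2/\mu=\mu^*$, so we may assume $\mu(\theta)\le\mu^*$. Then $v(u)e^{Tu}$ is nondecreasing for $u$ between $0$ and $\theta$. Integrating $v$ from $0$ to $\theta$ gives (2.7).

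For (2.8), put $y(\theta)=1-\mu/\mu(\theta)$ and $w(\theta)=\sigma^2(e^{T\theta}-1)/(\mu T)$. These functions and their first derivatives agree at $0$. Also $0<y'\le\mu$ and $(\log y')'\le2\mu(\theta)$. On the interval where $\mu(\theta)\le3\mu/2$, the function $y'e^{-T\theta}$ is therefore nonincreasing, and hence $y\le w$. If $\mu(\theta_0)=3\mu/2$, then $w(\theta_0)\ge1/3$. Beyond $\theta_0$ we then have $w'\ge Tw\ge\mu\ge y'$, so $y\le w$ there too. □

**Lemma 2.5:** Put $T_1=\lfloor\mu^*\rfloor+1$, $T_2=\lfloor3\mu\rfloor+1$ and $\varepsilon=\mu-\lfloor\mu\rfloor$. If $i\ge1$ and $Q_i(s)>0$, then

$$\frac{s+(c+2)\mu^*}{i+c}\ \ge\ \mu-\frac{\sigma^2}{T_1}\left(\frac{Q_i(s+T_1)}{Q_i(s)}-1\right),\qquad c\ge0, \tag{2.9}$$

$$\frac{(i+6)\mu}{s-3\mu}\ \ge\ 1-\frac{\sigma^2}{\mu T_2}\left(\frac{Q_i(s-T_2)}{Q_i(s)}-1\right),\qquad s>3\mu, \tag{2.10}$$

$$(1-\varepsilon)Q_{i+1}(s+\lfloor\mu\rfloor)+\varepsilon\,Q_{i+1}(s+\lfloor\mu\rfloor+1)\ \ge\ \frac{i+1}{i+7}\,Q_i(s). \tag{2.11}$$

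**Proof of Lemma 2.5:** If $X$ is constant, then $s=i\mu$ and all three are immediate. Let $X$ be nonconstant.

If $Q_n(t)$ and $Q_n(t+1)$ are positive, tilting by $z=Q_n(t)/Q_n(t+1)$ makes them equal. Lemma 2.3 then applies to the tilted law, provided $z<R$. If $R<\infty$, the sequence $R^xQ(x)$ is nondecreasing, so its $n$-fold convolution is strictly increasing on its support for $n\ge2$. Thus $z<R$, except that $z=R$ may occur for $n=1$. Note also that $\mu_z\to\infty$ as $z\uparrow R<\infty$.

To prove (2.9), denote its right side by $\tilde\mu$ and put $t=s+T_1-1$. Since $\tilde\mu\le\mu^*$ and $t\le s+\mu^*$, it suffices to show that $t\ge(i-1)\tilde\mu$. This is trivial for $i=1$. If $Q_i(t+1)=0$, then $X$ is bounded and $t\ge i\max X\ge i\mu^*$. Otherwise let $z=Q_i(t)/Q_i(t+1)$. By log-concavity $Q_i(s+T_1)/Q_i(s)\ge z^{-T_1}$, so $\tilde\mu\le\mu_z$ by (2.7). Lemma 2.3(a) now gives the claim.

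To prove (2.10), put $t=s-T_2$, so that $t+1\ge s-3\mu>0$. If $Q_i(t)>0$, let $z=Q_i(t)/Q_i(t+1)$. Then $Q_i(t)/Q_i(s)\ge z^{T_2}$, and by (2.8) the right side of (2.10) is at most $\mu/\mu_z$. This is at most $(i+6)\mu/(t+1)$ by Lemma 2.3(c). In the case $z=R$, a passage to the limit in (2.8) shows that the right side of (2.10) is at most $0$. If $Q_i(t)=0$, then $t+1\le ia$, where $a=\min X$. Letting $z\to0$ in (2.8) bounds the right side of (2.10) by $\mu/a\le i\mu/(t+1)$.

To prove (2.11), put $t=s+\lfloor\mu\rfloor$. Both $\lfloor\mu\rfloor$ and $\lfloor\mu\rfloor+1$ are in the support of $Q$, so $Q_{i+1}(t)$ and $Q_{i+1}(t+1)$ are positive. Tilt by their ratio $z$. Lemma 2.3(b) and Jensen's inequality $L(z)\ge z^\mu$ give

$$\frac{i+1}{i+7}\,Q_i(s)\le\frac{z^{\lfloor\mu\rfloor}}{L(z)}\,Q_{i+1}(t)\le z^{-\varepsilon}Q_{i+1}(t)=Q_{i+1}(t)^{1-\varepsilon}Q_{i+1}(t+1)^\varepsilon.$$

The inequality between geometric and arithmetic means completes the proof. □

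**Proof of Theorem 2.1:** Put $\pi_i=P(N=i\mid S=m)=P_iQ_i(m)/f(m)$, and note that $\pi_0=0$. Since $m$ is a positive mode,

$$\sum_{i:\,\pi_i>0}\pi_i\,\frac{Q_i(m+T)}{Q_i(m)}\le1\qquad\text{for every integer }T.$$

Take $s=m$ in (2.9) and average with the weights $\pi_i$. This gives

$$\big(m+(c+2)\mu^*\big)\,E\big((N+c)^{-1}\mid S=m\big)\ge\mu,$$

which is the lower bound. The upper bound is trivial if $m\le3\mu$. Otherwise, averaging (2.10) gives $m-3\mu\le\mu\,E(N+6\mid S=m)$. □

**Proof of Theorem 2.2:** We begin with the lower bound. Take $s=m$ in (2.11), multiply by $P_{i+1}$, and sum over those $i$ with $\pi_i>0$. The resulting left side is at most $f(m)$. Hence, with $\rho_n=P_{n+1}/P_n$,

$$E\left(\frac{(N+1)\rho_N}{N+7}\ \Big|\ S=m\right)\le1. \tag{2.12}$$

Delete from $N$ one geometric term of mean $\gamma$, if there is one, and call the remainder $N'$. Put $\nu=EN'=EN-\gamma$. We may assume $\nu>0$, since otherwise the bound is trivial. Let the nonzero terms of $N'$ have means $\nu_j$ and variances $d_j\nu_j$, and put $d=\sum d_j\nu_j/\nu$. Then $0\le d\le1+\gamma$. We claim that

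$$(n+1)\,[1+d(\rho_n-1)]\ge\nu\qquad\text{whenever }P_n>0. \tag{2.13}$$

By continuity, we may add a Poisson term of small positive mean when proving (2.13). With $\alpha=\gamma/(1+\gamma)$ we then have

$$P_{n+1}=\alpha P_n+(1-\alpha)P(N'=n+1)>\alpha P_n.$$

So every term of $N$ can be tilted by $1/\rho_n$, and this makes $n$ and $n+1$ equally likely. Each term keeps its type, and for all three types the tilted mean is $\nu_j/[1+d_j(\rho_n-1)]$, with a positive denominator.

The Stein kernels of Bernoulli and Poisson variables are nonincreasing. By Lemma 2.1, that of a geometric variable has increments at most its mean. Thus Lemma 2.2 applies with $c$ equal to the tilted mean of the deleted term, or with $c=0$ if there is none. Together with Jensen's inequality it gives

$$n+1\ge\sum_j\frac{\nu_j}{1+d_j(\rho_n-1)}\ge\frac\nu{1+d(\rho_n-1)},$$

which proves (2.13).

We may rewrite (2.13) as

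$$d\,\frac{(n+1)\rho_n}{n+7}\ge d-1+\frac{\nu-6(d-1)}{n+7}.$$

Averaging, and using (2.12) and $d-1\le\gamma$, we get $(\nu-6\gamma)\,E((N+7)^{-1}\mid S=m)\le1$. Theorem 2.1 with $c=7$ now yields

$$m\ge\mu(\nu-6\gamma)-9\mu^*=ES-7\gamma\mu-9\mu^*.$$

For the upper bound write $N=B+Z$, where $B$ is the sum of the Bernoulli terms, with parameters $p_j$. By Theorem 2.1 it suffices to show that

$$E(B\mid S=m)\le EB+1,\qquad E(Z\mid S=m)\le EZ+1. \tag{2.14}$$

For $n$ in the support of $B$, put $z_n=P(B=n-1)/P(B=n)$. If $z_n>0$, then $n$ is a mode of $B$ tilted by $z_n$, so by Darroch's rule the tilted mean is at least $n-1$. The tilted mean $\sum p_jz/(1-p_j+p_jz)$ is concave in $z$, and its tangent at $z=1$ gives

$$n-1\le EB+(z_n-1)\operatorname{Var}B. \tag{2.15}$$

Since $EB-\operatorname{Var}B=\sum p_j^2$, (2.15) holds with $0$ in place of $z_n$ if $n$ is the least value of $B$ or if $n\le1$. Consequently

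$$B-1\le EB+(z_B1_{\{N\ge2\}}-1)\operatorname{Var}B.$$

On the other hand,

$$f(m)\,E(z_B1_{\{N\ge2\}}\mid S=m)\le\sum_{i\ge1}P_iQ_{i+1}(m)=\sum_{x<m}Q(x)f(m-x)\le f(m).$$

This proves the first half of (2.14).

Let $\lambda$ be the total mean of the Poisson terms, and let $\alpha_l$ be the ratios of the geometric terms. Put $r_j=\lambda1_{\{j=1\}}+\sum_l\alpha_l^j$ for $j\ge1$, so that $\sum r_j=EZ$. Logarithmic differentiation of the generating function of $Z$ gives $E(Z1_{\{N=n\}})=\sum_jr_jP_{n-j}$. Also $r_jP_0\le P_j$, as is seen from the outcomes in which one term of $Z$ equals $j$ and all other terms of $N$ vanish. Therefore

$$f(m)E(Z\mid S=m)=\sum_jr_j\Big[P_0Q_j(m)+\sum_{x<m}Q_j(x)f(m-x)\Big]\le(1+EZ)f(m),$$

which is the second half of (2.14). □

**Remark 2.1:** The numerical constants in Theorem 2.2 are not claimed to be optimal, but the order $(1+\gamma)\mu$ is. Take $X$ constant. If $N$ is Poisson with an integer mean of at least $2$, there is a positive mode with $ES-m=\mu$. If $N$ is a sum of two geometric variables with integer mean $\gamma\ge2$, there is one with $ES-m=(1+\gamma)\mu$.

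The point $0$ has to be excluded, and log-concavity cannot be weakened to unimodality. To see this, let $N$ be Poisson with a fixed mean $\lambda$, and let $K\to\infty$. If $X$ is uniform on $\{1,\dots,K\}$, the mode is eventually $0$, while $ES=\lambda\mu$. If $X=1$ with probability $1/2$ and is otherwise uniform on $\{2,\dots,K\}$, the positive modes stay bounded, so $(ES-m)/\mu\to\lambda$. □

**Remark 2.2:** Theorems 2.1 and 2.2 also hold when $X$ has a log-concave density on $(0,\infty)$. Here $Q_i$ is the upper semicontinuous density of $X_1+\dots+X_i$, $m$ is any maximizer of $f=\sum_{i\ge1}P_iQ_i$, and conditioning on $S=m$ refers to the weights $\pi_i$.

Indeed, apply Lemma 2.5 to the log-concave variable $\lceil KX\rceil$, rescale, and let $K\to\infty$. Once the denominator $Q_i(s)$ is cleared, the three inequalities are linear in the $Q_i$. By weak convergence they hold almost everywhere for the densities, with $T_1=\mu^*$, $T_2=3\mu$, and $Q_{i+1}(s+\mu)$ on the left of (2.11). Each $Q_i$ is continuous on its closed support, and the shifted terms stand on the larger side, so the inequalities hold wherever $Q_i(s)>0$. The two proofs above then apply, with integrals in place of the sums over $x$. □

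**Proof of Theorem 2.3:** Put $b=2Q(2)/Q(1)^2$. Call a positive sequence $(P_n)$, not necessarily summable, *admissible* if $a_n=P_n/P_{n-1}-b/n$ is nonincreasing. This is condition (2.1). Since $a_n>-b/n$, it forces $a_n\ge0$. The sequence $\tilde P_n=(n+1)P_{n+1}$ is then admissible too, because

$$\tilde P_n/\tilde P_{n-1}=b/n+(1+1/n)\,a_{n+1}.$$

Define $f$ and $\tilde f$ from $P$ and $\tilde P$ by the finite sums in (1.1). Both are positive on $\{0,1,\dots\}$. Comparing coefficients in their formal generating functions gives

$$sf(s)=\sum_{j=1}^sjQ(j)\tilde f(s-j),\qquad \sum_iiP_iQ_i(s)=\sum_{j=1}^sQ(j)\tilde f(s-j). \tag{2.16}$$

For $s\ge1$, let $V_s$ take the value $j$ with probability $jQ(j)\tilde f(s-j)/(sf(s))$. For a function $g$ on the support of $Q$, put

$$A_0(g)=g(1),\qquad A_s(g)=\frac{g(1)+s\,Eg(V_s)}{s+1}.$$

The functions $\varphi(j)=(j+1)Q(j+1)/(jQ(j))$ and $\psi(j)=1/j$ are nonincreasing, and $\varphi(1)=bQ(1)$. Write the first identity in (2.16) for $s+1$ and separate the term $j=1$:

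$$(s+1)f(s+1)=Q(1)\tilde f(s)+sf(s)E\varphi(V_s).$$

Here $\tilde f(s)=bf(s)+\sum_i(i+1)a_{i+1}P_iQ_i(s)$. By the second identity in (2.16), $\sum_i(i+1)P_iQ_i(s)=(s+1)f(s)A_s(\psi)$. Hence

$$\frac{f(s+1)}{f(s)}=A_s(\varphi)+Q(1)\,A_s(\psi)\,\bar a_s,\qquad s\ge0, \tag{2.17}$$

where $\bar a_s$ is the average of $a_{i+1}$ with weights proportional to $(i+1)P_iQ_i(s)$.

For $j\ge1$, log-concavity gives $Q_i(s)Q_i(s-1-j)\le Q_i(s-1)Q_i(s-j)$. Multiplying by $Q_{l-i}(j)$ and summing over $j$, we obtain the inequality of Karlin and Proschan (1960),

$$Q_i(s)Q_l(s-1)\le Q_i(s-1)Q_l(s),\qquad i<l.$$

So the weights increase with $s$ in likelihood ratio, and $0\le\bar a_s\le\bar a_{s-1}$.

We now prove $f(s+1)/f(s)\le f(s)/f(s-1)$ by induction on $s\ge1$, for all admissible sequences at once. By (2.17) it suffices to show that $A_s(g)\le A_{s-1}(g)$ for nonincreasing $g$. For $s=1$ both sides equal $g(1)$. For $s\ge2$, the induction hypothesis applied to $\tilde P$ shows that $\tilde f(s-j)/\tilde f(s-1-j)$ is nondecreasing in $j\le s-1$. Thus $V_s$ is stochastically larger than $V_{s-1}$, and

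$$Eg(V_s)\le Eg(V_{s-1})\le g(1).$$

This implies $A_s(g)\le A_{s-1}(g)$, and the theorem follows. □

**Proof of Corollary 2.2:** Here $P_n/P_{n-1}=(1-p^k)(1+(r-1)/n)$. For every $n$, condition (2.1) reads $r-1\ge2p/q$, that is, $p\le(r-1)/(r+1)$. The first assertion follows from Corollary 2.1.

The upper bound for the modes is (1.2). For the lower bound we use the recurrence of Philippou and Georghiou (1989),

$$sf(s)=q\sum_{j=1}^k\big(s+j(r-1)\big)p^{j-1}f(s-j).$$

Take $s=m+k$, where $m$ is a mode of $S$. By log-concavity, $f(s-j)\ge f(s)>0$ for $1\le j\le k$. Hence $s\ge s(1-p^k)+(r-1)\eta p^k$, which says that $m+k\ge(r-1)\eta$. □

## References

Badía, F. G., Sangüesa, C. and Federgruen, A. (2021). Log-concavity of compound distributions with applications in operational and actuarial models. *Probab. Engrg. Inform. Sci.* 35.

Barton, D. E. (1957). The modality of Neyman's contagious distribution of type A. *Trabajos de Estadística* 8.

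Bobkov, S. G., Marsiglietti, A. and Melbourne, J. (2022). Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.* 31.

Cacoullos, T. and Papathanasiou, V. (1989). Characterizations of distributions by variance bounds. *Statist. Probab. Lett.* 7.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36.

Georghiou, C., Philippou, A. N. and Psillakis, Z. M. (2017). A note on the modes of the negative binomial distribution of order $k$, type I. arXiv:1702.02183.

Georghiou, C., Philippou, A. N. and Saghafi, A. (2013). On the modes of the Poisson distribution of order $k$. *Fibonacci Quart.* 51.

Hall, P. (1980). On the limiting behaviour of the mode and median of a sum of independent random variables. *Ann. Probab.* 8.

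Hansen, B. G. (1988). On log-concave and log-convex infinitely divisible sequences and densities. *Ann. Probab.* 16.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* 22.

Johnson, O., Kontoyiannis, I. and Madiman, M. (2008). On the entropy and log-concavity of compound Poisson measures. arXiv:0805.4112.

Karlin, S. and Proschan, F. (1960). Pólya type distributions of convolutions. *Ann. Math. Statist.* 31.

Keilson, J. and Gerber, H. (1971). Some results for discrete unimodality. *J. Amer. Statist. Assoc.* 66.

Mane, S. R. (2023). Structure of the probability mass function of the Poisson distribution of order $k$. arXiv:2309.13493.

Philippou, A. N. and Georghiou, C. (1989). Convolutions of Fibonacci-type polynomials of order $k$ and the negative binomial distributions of the same order. *Fibonacci Quart.* 27.

Xia, W. and Lv, W. (2024). Log-concavity and relative log-concave ordering of compound distributions. *Probab. Engrg. Inform. Sci.*

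Yu, Y. (2009). On the entropy of compound distributions on nonnegative integers. *IEEE Trans. Inform. Theory* 55.
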